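# Optimal Learning of Total Variation Regularized Additive Models at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized additive model (GAM) predicts with a sum of $p$ univariate functions. Matsushima (2018) showed that if their total variations add up to at most $C$, the model is learnable from $m$ examples at rate $C\sqrt{\log p/m}$ under every distribution. We determine the distribution-free minimax rate for the squared loss, up to universal constants. For responses in $[-1,1]$ and $p\le C\sqrt m$, it is $\min\{1,p^{1/3}(C/m)^{2/3}\}$. When $C\le1$, one pass over the data and $O(mp\log m)$ operations attain this rate, however the variables depend on each other, and this cost is optimal up to the logarithm. Larger $C$ takes $O(C^2)$ passes. Behind these results is a general theorem: for every bounded convex class and every smooth, strongly convex loss, a one-sample stochastic Frank–Wolfe method attains the localized Rademacher bound known for empirical risk minimization.

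## 1 Introduction

We study predictors of the form
$$f(x)=\sum_{j=1}^p f_j(x_j),\qquad x\in\mathbb R^p,$$
learned from $m\ge2$ independent examples $z_t=(x_t,y_t)$ with unknown law $P$ (Hastie and Tibshirani, 1990). As in Matsushima (2018), the weight functions $f_j$ are controlled by total variation (TV).

**Definition 1.** For compactly supported $g:\mathbb R\to\mathbb R$, let ${\rm TV}(g)$ be the supremum of $\sum_k|g(a_k)-g(a_{k+1})|$ over finite increasing sequences. The class ${\rm GAM}_p(C)$ consists of the sums above with $\sum_j{\rm TV}(f_j)\le C$. It is convex, and its members take values in $[-C/2,C/2]$.

Matsushima bounded the Rademacher complexity of this class and reduced training to a convex program with $O(pm^2)$ variables. For curved losses, such as the squared and logistic losses, two questions remain. What is the best accuracy when nothing is assumed about the explanatory variables? How much computation does that accuracy need?

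We answer in terms of
$$\Phi(p,\tau)=\begin{cases}p^{1/3}\tau^{2/3},&p\le\tau,\\ \tau\sqrt{\log(ep/\tau)},&p>\tau.\end{cases}$$
As functions of $\tau$, $\Phi$ is increasing and $\Phi/\tau$ is decreasing. Also $\Phi\ge1$ when $\tau\ge1$. Throughout, $\lesssim$ and $\asymp$ hide universal constants only.

For the squared loss, responses $|y|\le B$ and $C\ge B\sqrt{\log(ep)/m}$, Theorems 2 and 3 show that the minimax excess risk over ${\rm GAM}_p(C)$ has order
$$B^2\min\Big\{1,\ \frac{\Phi(p,\,C\sqrt m/B)}{m}\Big\}.\tag{1}$$
It is attained in $O((1+C^2/B^2)\,mp\log m)$ operations. For bounded $C/B$, this is the cost of sorting each variable.

The main theorem (Theorem 1) holds in the following general setting.

**Definition 2.** Let $F$ be a convex class of functions with values in a closed interval $I$ of length $D$. A loss $\ell$ is *regular* if its derivative in the first argument satisfies
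$$|\ell'(a,y)|\le\rho,\qquad \mu(a-b)\le\ell'(a,y)-\ell'(b,y)\le\beta(a-b)$$
for all $y$ and all $a\ge b$ in $I$, with $\mu>0$. Put $\sigma=\rho+3\beta D$, so that $3\mu D\le\sigma$. The risk is $L(f)=\mathbb E\,\ell(f(x),y)$, assumed finite, and the excess risk is $\mathcal E(f)=L(f)-\inf_FL$.

We write $Pg$ for integration under $P$, $\|g\|$ for the $L^2(P)$ norm, and $\|U\|_q$ for the $L^q$ norm of a random variable. For measurability, we assume that every member of $F$ is a pointwise limit of members of a fixed countable subclass. Rational step functions serve for ${\rm GAM}_p(C)$.

A minimizing sequence for $L$ is Cauchy in $L^2(P)$, so a subsequence converges almost everywhere to some $f^*$. Adjoining $f^*$ to $F$ and taking the convex hull almost surely changes none of the extrema below. We therefore assume $f^*\in F$. Optimality of $f^*$ gives
$$\mathcal E(f)\ge\tfrac\mu2\|f-f^*\|^2\qquad(f\in F).\tag{2}$$

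**Definition 3** (Liang, Rakhlin and Sridharan, 2015). With $G=F-f^*$ and independent uniform signs $\epsilon_t$, the offset Rademacher complexity is
$$\mathfrak O_m=\mathbb E\sup_{g\in G}\sum_{t=1}^m\big[\sigma\epsilon_tg(x_t)-\mu g(x_t)^2\big].$$

Theorem 1 says that a method making one linear minimization per example has expected excess risk $\lesssim(\mathfrak O_m+\sigma^2/\mu)/m$. Earlier analyses of such methods give the rate $m^{-1/2}$.

Section 2 describes the algorithm and its properties. Section 3 contains the technical lemmas, and Section 4 proves the upper bounds. Section 5 discusses related work and proves the lower bounds.

## 2 Properties of the Algorithm

**Algorithm 1.** Choose any $\hat f_0\in F$. For $t=1,\dots,m$:

1. Choose $h_t\in F$ minimizing $\sum_{s<t}r_s(z_s)h(x_s)$.
2. Set $\hat f_t=\hat f_{t-1}+\frac3{t+2}(h_t-\hat f_{t-1})$.
3. Read $z_t$ and give it the weight $r_t(z_t)$, where
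$$r_t(x,y)=t\,\ell'(\hat f_t(x),y)-(t-1)\,\ell'(\hat f_{t-1}(x),y).$$

Return $\hat f_m$.

Up to the step size, this is the recursive-gradient Frank–Wolfe method of Zhang et al. (2020) and Xie et al. (2020). A weight is never revised once assigned. For a GAM, step 1 is solved by Matsushima's partial-sum lemma, which we restate.

**Property 1.** *Let the points $x_s$ carry real weights $b_s$. For a variable $j$, let $a_1<\dots<a_n$ be its distinct observed values. Put $\Gamma_{j0}=0$ and $\Gamma_{jk}=\sum_{s:\,x_{sj}\le a_k}b_s$. Then*
$$\max_{f\in{\rm GAM}_p(C)}\sum_sb_sf(x_s)=\frac C2\max_j\Big(\max_k\Gamma_{jk}-\min_k\Gamma_{jk}\Big).$$
*The maximum is attained by $0$ or by some $\pm\frac C2\mathbf 1[a\le x_j\le a']$. The negative of a maximizer is a minimizer.*

*Proof.* Let $g_k=f_j(a_k)$ and $g_0=g_{n+1}=0$. For every real $c$,
$$\sum_sb_sf_j(x_{sj})=\sum_{k=0}^n(\Gamma_{jk}-c)(g_k-g_{k+1}).$$
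Taking $c$ midway between the extreme partial sums gives the upper bound. If the extremes occur at $k<k'$, the interval $[a_{k+1},a_{k'}]$ attains it. ∎

**Property 2.** *For $F={\rm GAM}_p(C)$ and $\hat f_0=h_1=0$, each round takes $O(p\log m)$ arithmetic operations and comparisons. So does evaluating the output at a new point.*

*Proof.* For each $j$, keep the observed values and their total weights in a balanced search tree. Each node stores the sum of the weights in its subtree, and the largest and smallest prefix sums with their locations. These fields are computed from the children in constant time. An insertion therefore costs $O(\log m)$, and Property 1 reads $h_t$ off the $p$ roots.

Set $w_t=t(t+1)/2$ and $W_t=t(t+1)(t+2)/6$. Step 2 says that
$$W_t\hat f_t=\sum_{s\le t}w_sh_s.\tag{3}$$
Each $h_s$ is a multiple of $\mathbf 1[x_j\ge a]-\mathbf 1[x_j>a']$. Two more trees per variable, holding the coefficients at left and right endpoints, evaluate (3) by prefix sums. ∎

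The algorithm uses the explanatory variables only through comparisons. Its predictions are therefore invariant under strictly increasing transformations of each variable.

Although the weights are frozen, their sum tracks the current gradient.

**Property 3.** *The functions $\hat f_t$ and $r_t$ are determined by $z_1,\dots,z_{t-1}$, and $|r_t|\le\sigma$. For every bounded $g$,*
$$\sum_{s\le t}r_s(z_s)g(x_s)=t\,P\big(\ell'(\hat f_t,y)\,g\big)+S_t(g),\qquad S_t(g)=\sum_{s\le t}\big[r_s(z_s)g(x_s)-P(r_sg)\big].$$

*Proof.* The first claim follows by induction. Next, $|r_t|\le\rho+(t-1)\beta\frac{3D}{t+2}\le\sigma$. Finally, the sum of the functions $r_1,\dots,r_t$ telescopes to $t\ell'(\hat f_t,y)$. ∎

Algorithm 1 does not minimize the empirical risk exactly. That task already contains linear programming when $p=3$. Consider the feasibility of $u\in[0,1]^n$ under equations of the forms $u_a+u_b=u_c$ and $u_a=\alpha$. Bounded linear programs take this form after rescaling and binary expansion of the coefficients (cf. Itai, 1978).

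**Property 4.** *This feasibility problem reduces in linear time to deciding whether some $f\in{\rm GAM}_3(1)$ has zero empirical squared loss.*

*Proof.* Give label $0$ to $(1,1,1)$ and to every point obtained from it by changing one coordinate to an odd number in $[3,4n+1]$. In an exact fit, each $f_j$ is then constant on $\{1,3,\dots,4n+1\}$.

For $a\le2n$, give label $0$ to $(2a,1,2a)$ and $(1,2a,2a)$. The three differences $f_j(2a)-f_j(1)$ must then have the form $u_a,u_a,-u_a$. Encode

- $u_a+u_b=u_c$ by label $0$ at $(2a,2b,2c)$;
- $u_a=\alpha$ by label $\alpha$ at $(2a,1,1)$;
- $u_a+u_{n+a}=1$, for each $a\le n$, by label $1$ at $(2a,2n+2a,1)$.

An exact fit has $\sum_j{\rm TV}(f_j)\ge6\sum_{a\le2n}|u_a|\ge6n$, and equality forces $u\ge0$. Conversely, a feasible $u$ gives an exact fit with total variation $6n$: let $f_1=f_2=-f_3$ equal $u_a$ at $2a$ and $0$ elsewhere. Now divide all labels by $6n$. ∎

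## 3 Technical Lemmas

We use the following results.

**(T1) Contraction** (Meir and Zhang, 2003). For 1-Lipschitz $\varphi_t$ and any offset $b$,
$$\mathbb E\sup_v\Big[\sum_t\epsilon_t\varphi_t(v_t)+b(v)\Big]\le\mathbb E\sup_v\Big[\sum_t\epsilon_tv_t+b(v)\Big].$$

**(T2) Bousquet's inequality.** Let $Y$ be a supremum of sums of $m$ i.i.d. centered terms, each bounded in absolute value by $b$ and with variance at most $v$. With probability at least $1-e^{-u}$, $Y\le2\mathbb EY+\sqrt{2mvu}+\frac43bu$.

**(T3) Gaussian correlation** (Royen, 2014). For a standard Gaussian vector $\gamma$ and closed symmetric convex sets $A_j$, $\Pr(\gamma\in\bigcap_jA_j)\ge\prod_j\Pr(\gamma\in A_j)$.

**(T4) Transportation** (Talagrand, 1996). $\mathbb E\,{\rm dist}(\gamma,A)^2\le-2\log\Pr(\gamma\in A)$.

We also use Sudakov minoration, the Sudakov–Fernique comparison and Gaussian concentration. For these and (T2), see Boucheron, Lugosi and Massart (2013).

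The first lemma says that the adaptively chosen weights create no more noise than independent signs.

**Lemma 1.** *Let $q\ge1$, $Q=\mathfrak O_m+q\sigma^2/\mu$ and $\nu=\mu/144$. For $t\le m$, the nonnegative variable*
$$U_t=\sup_{g\in G}\big[-S_t(g)-2\nu t\|g\|^2\big]$$
*satisfies $\|U_t\|_q\lesssim mQ/t$.*

*Proof.* Define
$$Z_t(a)=\sup_{g\in G}\Big[\sigma\sum_{s\le t}\epsilon_sg(x_s)-at\|g\|^2\Big]\ge0.$$
We use repeatedly that $g\in G$ implies $\theta g\in G$ for $0\le\theta\le1$. In particular, $Z_t(\theta a)\le Z_t(a)/\theta$ for $0<\theta\le1$.

*Step 1: removing the weights.* Let $z'_s$ be an independent copy of the sample. By Jensen's inequality, replacing $P(r_sg)$ by $r_s(z'_s)g(x'_s)$ can only increase $\|U_t\|_q$. Generate both samples from independent $\zeta_s^+,\zeta_s^-\sim P$ by setting $(z'_s,z_s)=(\zeta_s^{\epsilon_s},\zeta_s^{-\epsilon_s})$. Regarding $g$ as a function of the example, the linear term becomes
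$$\sum_{s\le t}\epsilon_sr_s(\zeta_s^+)g(\zeta_s^+)-\sum_{s\le t}\epsilon_sr_s(\zeta_s^-)g(\zeta_s^-).$$
Split the supremum in two, giving each sum half of the quadratic term. Conditionally on all the $\zeta$'s, the numbers $\pm r_s(\zeta_s^\pm)/\sigma$ lie in $[-1,1]$ and depend only on $\epsilon_1,\dots,\epsilon_{s-1}$. The $q$-th power of each supremum is convex in its coefficients. Lemma 2 below gives $\|U_t\|_q\le2\|Z_t(\nu)\|_q$.

*Step 2: passing from $t$ to $m$.* Condition $Z_m(\nu)$ on the first $t$ points and signs, and use the functions $(t/m)g$. The conditional mean is at least $(t/m)Z_t(\nu)$. Hence $\|Z_t(\nu)\|_q\le(m/t)\|Z_m(\nu)\|_q$.

*Step 3: the mean.* We have
$$\mathbb EZ_m(2\mu)\le\mathfrak O_m+\mu\,\mathbb E\sup_g\sum_{s\le m}\big[g(x_s)^2-2g(x'_s)^2\big].$$
Write the last summand as $\frac32[g(x_s)^2-g(x_s')^2]-\frac12[g(x_s)^2+g(x'_s)^2]$ and symmetrize. By (T1) and $6\mu D\le2\sigma$, the last term is at most
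$$\mu\,\mathbb E\sup_g\sum_s\big[3\epsilon_sg(x_s)^2-g(x_s)^2\big]\le\mathbb E\sup_g\sum_s\big[2\sigma\epsilon_sg(x_s)-\mu g(x_s)^2\big]\le4\mathfrak O_m.$$
The final inequality uses $g/2\in G$. Thus $\mathbb EZ_m(\nu/4)\lesssim\mathfrak O_m$.

*Step 4: the moments.* For $R>0$, let $Y$ be the supremum of $\sigma\sum_{s\le m}\epsilon_sg(x_s)$ over $g\in G$ with $\nu m\|g\|^2\le R$. Then $\mathbb EY\le\mathbb EZ_m(\nu/4)+R/4$. By (T2), with probability at least $1-e^{-u}$,
$$Y\le2\mathbb EZ_m(\nu/4)+R/2+\sigma\sqrt{2Ru/\nu}+\tfrac43\sigma Du.$$
This is at most $R$ when $R$ is a large universal multiple of $\mathfrak O_m+u\sigma^2/\mu$.

The event $Y\le R$ implies $Z_m(\nu)\le R$. Indeed, if $\nu m\|g\|^2=a^2R$ with $a>1$, then considering $g/a$ shows that the linear term of $g$ is at most $aR\le a^2R$. Integrating the tail gives $\|Z_m(\nu)\|_q\lesssim Q$. ∎

We now prove the comparison used in Step 1.

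**Lemma 2.** *If $a_s\in[-1,1]$ depends only on $\epsilon_1,\dots,\epsilon_{s-1}$ and $\Psi$ is convex, then*
$$\mathbb E\Psi(a_1\epsilon_1,\dots,a_t\epsilon_t)\le\mathbb E\Psi(\epsilon_1,\dots,\epsilon_t).$$

*Proof.* Given the first $t-1$ signs, the average over $\epsilon_t$ is even and convex in $a_t$, so it is largest at $a_t=1$. After this replacement, that average is a convex function of the first $t-1$ arguments. Induction finishes the proof. ∎

The last lemma bounds the offset complexity of a GAM on arbitrary points.

**Lemma 3.** *For any $x_1,\dots,x_m\in\mathbb R^p$, any 1-Lipschitz functions $\varphi_t$, and any $\sigma,\mu>0$,*
$$\mathbb E\sup_{f\in{\rm GAM}_p(C)}\sum_t\big[\sigma\epsilon_t\varphi_t(f(x_t))-\mu\varphi_t(f(x_t))^2\big]\lesssim\frac{\sigma^2}\mu\,\Phi\Big(p,\frac{\mu C\sqrt m}\sigma\Big).$$

*Proof.* Rescaling $f$ and $\varphi_t$ by $\mu/\sigma$ reduces the claim to $\sigma=\mu=1$. Put $\tau=C\sqrt m$ and $d=\Phi(p,\tau)$. Let $K\subset\mathbb R^m$ be the set of vectors $(f(x_t))_t$, and let $|\cdot|$ be the Euclidean norm.

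*Step 1: local widths.* Sort the points along each variable, breaking ties arbitrarily. Let $A_u$ be the set of vectors whose partial sums, in all $p$ orders, lie in $[-u\sqrt m,u\sqrt m]$.

Let $e^{-\psi(u)}$ be the probability that a Brownian motion stays in $[-u,u]$ up to time $1$. The classical estimates $\psi(u)\sim\pi^2/(8u^2)$ as $u\to0$ and $\psi(u)\lesssim e^{-u^2/2}$ for $u\ge1$ give
$$\psi(u)\lesssim u^{-2}e^{-u^2/4}.$$
By (T3), $\Pr(\gamma\in A_u)\ge e^{-p\psi(u)}$, whatever the $p$ orders are.

Property 1 gives $\langle b,v-a\rangle\le2\tau u$ for $b\in A_u$ and $v,a\in K$. Take $b$ to be the point of $A_u$ nearest to $\gamma$. By (T4),
$$w(a,R):=\mathbb E\sup_{v\in K,\ |v-a|\le R}\langle\gamma,v-a\rangle\le2\tau u+R\sqrt{2p\psi(u)}.$$
Let $u_0=(p/\tau)^{1/3}$ if $p\le\tau$, and $u_0=2\sqrt{\log(ep/\tau)}$ otherwise. In both cases $\tau u_0\le2d$ and $p\psi(su_0)\lesssim d/s^2$ for $s\ge1$. Choosing $u=2^{l/2}u_0$ yields
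$$w(a,2^l\sqrt d)\lesssim2^{l/2}d\qquad(l\ge0).\tag{4}$$

*Step 2: a cover.* By (4) and Sudakov minoration, the part of $K$ within distance $2^l\sqrt d$ of $a$ is covered by $\exp(O(2^{-l}d))$ balls of half that radius, with centers in $K$. Since $K$ is bounded, we can iterate downward from a large $l$. This gives a $\sqrt d$-net $\mathcal N\subset K$ with $\log|\mathcal N|\lesssim d$.

*Step 3: conclusion.* Write $\varphi(v)=(\varphi_t(v_t))_t$. If $|v-a|\le\sqrt d$, then $|\varphi(v)|^2\ge\frac12|\varphi(a)|^2-d$. The supremum in the lemma is therefore at most
$$d+\max_{a\in\mathcal N}\Big[\langle\epsilon,\varphi(a)\rangle-\tfrac12|\varphi(a)|^2\Big]+\max_{a\in\mathcal N}\ \sup_{v\in K,\ |v-a|\le\sqrt d}\langle\epsilon,\varphi(v)-\varphi(a)\rangle.$$
Each bracket has exponential moment at most $1$, so the first maximum has mean at most $\log|\mathcal N|$.

In the second maximum, Jensen's inequality lets us replace $\epsilon$ by $\sqrt{\pi/2}\,\gamma$. Each inner supremum then has mean $\lesssim d$, by Sudakov–Fernique and (4), and is $O(\sqrt d)$-Lipschitz in $\gamma$. By Gaussian concentration, their maximum has mean $\lesssim d+\sqrt{d\log|\mathcal N|}\lesssim d$. ∎

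## 4 Main Result

**Theorem 1.** *In the setting of Definition 2, for every $P$ and every $q\ge1$, Algorithm 1 satisfies*
$$\|\mathcal E(\hat f_m)\|_q\lesssim\frac1m\Big(\mathfrak O_m+\frac{q\sigma^2}\mu\Big).$$
*In particular, with probability at least $1-\delta$, $\ \mathcal E(\hat f_m)\lesssim\frac1m\big(\mathfrak O_m+\frac{\sigma^2}\mu\log\frac e\delta\big)$.*

The usual analysis bounds the gradient error at the point $h_t$. That point need not approach $f^*$, so no localization is available. We sum by parts to move the error onto the averages $\hat f_t$, which do approach $f^*$.

*Proof.* Write $\mathcal E_t=\mathcal E(\hat f_t)$ and $\Delta_t=\hat f_t-f^*$. Let $Q$ be as in Lemma 1 and let $\kappa=1/36$.

*Step 1: one round.* Let $t\ge2$. The choice of $h_t$ and Property 3 give
$$P\big(\ell'(\hat f_{t-1},y)(h_t-f^*)\big)\le-\frac{S_{t-1}(h_t-f^*)}{t-1}.$$
Convexity gives $P\big(\ell'(\hat f_{t-1},y)(f^*-\hat f_{t-1})\big)\le-\mathcal E_{t-1}$. The step size is $w_t/W_t$, and $w_t^2/(2W_t)\le t$. By smoothness and (3),
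$$W_t\mathcal E_t\le W_{t-1}\mathcal E_{t-1}-\frac{S_{t-1}(W_t\Delta_t-W_{t-1}\Delta_{t-1})}{t-1}+\beta D^2t.\tag{5}$$

*Step 2: summation by parts.* Put
$$V_t=-S_t(\Delta_t),\qquad\xi_t=r_t(z_t)\Delta_t(x_t)-P(r_t\Delta_t).$$
Since $S_{t-1}(\Delta_t)=S_t(\Delta_t)-\xi_t$,
$$-S_{t-1}(W_t\Delta_t-W_{t-1}\Delta_{t-1})=W_tV_t-W_{t-1}V_{t-1}+W_t\xi_t.$$
For $t\ge2$, let $b_t=W_t/(t-1)\le t^2$. Sum (5) over $2\le t\le n$, using $\mathcal E_1\le\rho D$ and $|V_1|\le2\sigma D$:
$$W_n\mathcal E_n\le3\sigma Dn^2+\sum_{t=2}^nc_t\,tV_t+\sum_{t=2}^nb_t\xi_t.\tag{6}$$
Here $c_t=b_t/t^2\le1$ for $t<n$, and $c_n=b_n/n\le n$. These coefficients are positive and sum to at most $2n$. By (2) and the definition of $U_t$,
$$tV_t\le\kappa t^2\mathcal E_t+tU_t.\tag{7}$$

*Step 3: the martingale.* Both $r_t$ and $\Delta_t$ are determined before $z_t$ is read. Thus $\xi_t$ is a martingale difference with $|\xi_t|\le2\sigma D$. By (2), its conditional variance is at most $2\sigma^2\mathcal E_t/\mu$.

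Take $\lambda=\kappa\mu/(2\sigma^2n^2)$, so that $|\lambda b_t\xi_t|\le1$. Applying $e^a\le1+a+a^2$ for $|a|\le1$ conditionally at each time gives
$$\mathbb E\exp\Big(\lambda\sum_{t=2}^n(b_t\xi_t-\kappa t^2\mathcal E_t)\Big)\le1.$$
Consequently,
$$\sum_{t=2}^nb_t\xi_t\le\kappa\sum_{t=2}^nt^2\mathcal E_t+Y_n,\qquad Y_n\ge0,\quad\|Y_n\|_q\le q/\lambda\lesssim n^2Q.\tag{8}$$

*Step 4: closing the recursion.* Let $X=\max_{n\le m}n^2\|\mathcal E_n\|_q$, which is finite. Insert (7) and (8) into (6) and take $L^q$ norms. Lemma 1 gives $\|tU_t\|_q\lesssim mQ$. Also $W_n\ge n^3/6$ and $\sigma D\le Q$. For a universal $A$ and $2\le n\le m$, we obtain
$$\tfrac16n^3\|\mathcal E_n\|_q\le3\kappa nX+A\,nmQ.$$
The same holds for $n=1$, because $\mathcal E_1\le Q$. Therefore $X\le X/2+6AmQ$, which proves the moment bound. Markov's inequality with $q=\log(e/\delta)$ gives the second statement. ∎

For example, if $F$ lies in a $d$-dimensional linear space, then $\mathfrak O_m\le\sigma^2d/(4\mu)$. The excess risk is then $\lesssim\sigma^2(d+\log(e/\delta))/(\mu m)$, whatever the convex constraint and the conditioning of the features.

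For additive models, apply Lemma 3 with $\varphi_t(a)=a-f^*(x_t)$, together with Property 2.

**Corollary 1.** *Let $F={\rm GAM}_p(C)$ and let the loss be regular on $[-C/2,C/2]$. Algorithm 1 makes one pass and uses $O(mp\log m)$ operations. For every $P$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f_m)\lesssim\frac{\sigma^2}{\mu m}\Big[\Phi\Big(p,\frac{\mu C\sqrt m}\sigma\Big)+\log\frac e\delta\Big].$$
*The bound also holds in expectation, with the logarithm replaced by $1$.*

This covers squared, logistic and Poisson regression with bounded responses. For the squared loss, we now obtain the optimal dependence on $C$ even when $C$ is much larger than the responses.

**Theorem 2.** *Let $F={\rm GAM}_p(C)$, $\ell(a,y)=(a-y)^2$, $|y|\le B$ and $\tau=C\sqrt m/B\ge1$.*

- *If $C\le B$, let $\tilde f$ be the output of Algorithm 1.*
- *If $C>B$, run Algorithm 1 on $n=\lceil\tau^2\rceil$ examples drawn with replacement from the sample, and let $\tilde f$ be its output clipped to $[-B,B]$.*

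*The cost is $O((1+C^2/B^2)\,mp\log m)$, and for every $P$,*
$$\mathbb E\,\mathcal E(\tilde f)\lesssim B^2\min\{1,\Phi(p,\tau)/m\}.$$

*Proof.* The trees never hold more than $m$ keys, so Property 2 gives the cost. Rescale so that $B=1$. The risk of $\tilde f$ is at most $4$, which gives the first term of the minimum. We may take $\mu=\beta=2$ and $\sigma=2+7C$, so Corollary 1 settles the case $C\le1$.

Let $C>1$. Denote the empirical measure, risk and $L^2$ norm by $P_m$, $L_m$ and $\|\cdot\|_{P_m}$. Let $\hat f$ be the unclipped output, let $f^\circ$ minimize $L_m$ over $F$, and put $\eta=L_m(\hat f)-L_m(f^\circ)$. Corollary 1, applied to the distribution $P_m$, gives
$$\mathbb E\eta\lesssim C^2\Phi(p,\sqrt n)/n\lesssim\Phi(p,\tau)/m.$$

Fix $f\in F$. Every $h\in F$ satisfies $L_m(h)\ge L_m(f^\circ)+\|h-f^\circ\|_{P_m}^2$. Using this for $h=f$ and $h=\hat f$ yields
$$L_m(\hat f)+\tfrac12\|\hat f-f\|_{P_m}^2\le L_m(f)+2\eta.\tag{9}$$
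Let $T$ denote clipping to $[-1,1]$, and put $e_h=(Th-y)^2-(Tf-y)^2$. Then $|e_h|\le4\min\{1,|h-f|\}$. Clipping does not increase the loss, so (9) implies
$$P_me_{\hat f}+\tfrac1{32}P_me_{\hat f}^2\le L_m(f)-L_m(Tf)+2\eta.$$
Since $L(\tilde f)=L(Tf)+Pe_{\hat f}$, it follows that
$$\mathbb EL(\tilde f)-L(f)\le2\mathbb E\eta+\mathbb E\sup_{h\in F}\big[Pe_h-P_me_h-\tfrac1{32}P_me_h^2\big].$$

By Jensen's inequality, we may replace $P$ by the empirical measure $P'_m$ of an independent sample. With $k_h=e_h+e_h^2/64$, the bracket becomes
$$(P'_m-P_m)k_h-\tfrac1{64}(P_m+P'_m)e_h^2.$$
Symmetrization and $k_h^2\le2e_h^2$ bound its expected supremum by
$$\frac2m\,\mathbb E\sup_{h\in F}\sum_t\Big[\epsilon_tk_h(z_t)-\tfrac1{128}k_h(z_t)^2\Big].$$
Each $k_h(z_t)$ is a 5-Lipschitz function of $h(x_t)$. By Lemma 3, the last display is $\lesssim\Phi(p,\tau)/m$. As $f$ was arbitrary, the proof is complete. ∎

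## 5 Discussion

### 5.1 Related Work

**Additive models.** The class, its invariance and Property 1 come from Matsushima (2018). For $p=1$, the exponent $2/3$ is classical (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). TV-regularized additive models were also studied by Petersen, Witten and Simon (2016) and by Tan and Zhang (2019).

The closest statistical result is that of Sadhanala and Tibshirani (2019). They obtain the rate $m^{-2/3}$ for fixed $p$, and $pm^{-2/3}$ for growing $p$ under stronger assumptions on the design. Recent minimax results for dependent designs still assume bounds on the joint density (Ferrere, Gamboa and Loubes, 2026). With $C\asymp pB$, Theorem 2 gives $B^2pm^{-2/3}$ on new data, for any design, without assuming that the regression function is additive. The second branch of $\Phi$ is the rate of convex aggregation (Tsybakov, 2003).

**One-pass methods.** Zhang et al. (2020) and Xie et al. (2020) combined Frank–Wolfe steps with a recursive gradient estimate of the kind used by Cutkosky and Orabona (2019). Their guarantees for convex problems have order $m^{-1/2}$, up to logarithms. Our contribution is the localized analysis of this method.

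Fast one-pass rates were known for finite-dimensional models (Bach and Moulines, 2013; Frostig et al., 2015), for composite least squares in terms of the ambient dimension (Flammarion and Bach, 2017), and in Hilbert spaces (Dieuleveut and Bach, 2016). To our knowledge, Theorem 1 is the first such result for an arbitrary bounded convex class. With $\sigma$ in place of $\rho$, it has the form of the bounds for empirical risk minimization in Liang et al. (2015) and Kanade, Rebeschini and Vaškevičius (2022).

**Techniques.** The first step of Lemma 1 is sequential symmetrization (Rakhlin, Sridharan and Tewari, 2015). The link between small-ball probabilities and entropy in Lemma 3 goes back to Kuelbs and Li (1993).

### 5.2 Tightness

**Theorem 3.** *Take the squared loss and $F={\rm GAM}_p(C)$, and let $\tau=C\sqrt m/B\ge\sqrt{\log(ep)}$.*

1. *Every learner that uses $m$ examples has expected excess risk at least a universal multiple of (1) for some $P$ with $|y|\le B$ and $x$ uniform on $[0,1)^p$. Its output need not belong to $F$.*
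2. *If $p\le\tau$, the same holds for every learner that has any number of examples and sees all their labels, but reads at most $mp$ adaptively chosen entries $x_{tj}$.*

*Proof.* Take $B=1$ and write $\Phi=\Phi(p,\tau)$. Choose integers $k$ and $s$ as follows.

- If $p\le\tau$, let $k=\lceil\Phi/p\rceil\le2\Phi/p$ and $s=pk$.
- If $p>\tau$, let $k=1$ and $s=\lceil\tau^2/\Phi\rceil$. The hypothesis gives $\tau^2\ge\Phi$, so $s\le2\tau^2/\Phi$.

With $N=pk$, both cases satisfy
$$k\le s\le N,\qquad s\log(eN/s)\ge\Phi,\qquad sk\,\Phi\le4\tau^2.$$

Divide $[0,1)$ into $k$ equal bins. Let $\chi_{jl}(x)$ be $1$ when $x_j$ lies in the left half of bin $l$, $-1$ in the right half, and $0$ elsewhere. These $N$ functions are orthogonal, with squared norm $1/k$ and total variation $4$.

For a small universal $c$, set $\omega^2=c\min\{1,\Phi/m\}$ and $\alpha=\omega\sqrt{k/s}\le\omega$. For $\theta\in\{0,\pm1\}^N$ with $s$ nonzero entries, let $f_\theta=\alpha\sum_{j,l}\theta_{jl}\chi_{jl}$. Then $\|f_\theta\|=\omega$. Its total variation is at most $4\omega\sqrt{sk}\le8\sqrt c\,C$, so $f_\theta\in F$.

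Let $y\in\{\pm1\}$ have conditional mean $\eta_\theta$, the clipping of $f_\theta$ to $[-\frac12,\frac12]$. The $p$ components of $f_\theta$ are independent, centered and bounded by $\alpha$. Hence $\|f_\theta-\eta_\theta\|^2\le Pf_\theta^4\le4\omega^4$. Every predictor $\hat f$ therefore satisfies
$$\mathcal E(\hat f)\ge\|\hat f-\eta_\theta\|^2-\|f_\theta-\eta_\theta\|^2\ge\tfrac12\|\hat f-f_\theta\|^2-8\omega^4.$$
Since $\omega^2\le c$, it suffices to find $\theta$ with $\mathbb E\|\hat f-f_\theta\|^2\gtrsim\omega^2$, with a constant independent of $c$.

*Part 1.* The Varshamov–Gilbert bound and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give a set $\Theta$ of such vectors with $\log|\Theta|\gtrsim\Phi$ and $\|f_\theta-f_{\theta'}\|^2\gtrsim\omega^2$ for distinct members. The Kullback–Leibler divergence between two of the sample laws is at most
$$\tfrac43m\|\eta_\theta-\eta_{\theta'}\|^2\le6c\Phi.$$
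For small $c$, this is at most $\frac12\log|\Theta|$. By Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18), every test then errs with probability at least $1/7$ under some $\theta$. Apply this to the test that chooses the $f_\theta$ nearest to $\hat f$.

*Part 2.* Here $s=N$, and we use all $\theta\in\{\pm1\}^N$. Flipping $\theta_{jl}$ amounts to exchanging the two halves of bin $l$ in variable $j$. It leaves the joint law of the labels and the other variables unchanged.

Conditionally on those, the entries $x_{tj}$ are independent, with densities proportional to $1+y_t\eta_\theta$ and bounded below by $1/3$. The flip preserves the normalizing constants and changes each density by at most $4\alpha$, on a set of length $1/k$. Each read of variable $j$ thus contributes at most $48\alpha^2/k=48\omega^2/N$ to the divergence.

Under each $\theta$, the expected number of reads of variable $j$, averaged over $j$, is at most $m$. By the chain rule, the average divergence between neighboring vertices is at most $48m\omega^2/N\le48c$. For small $c$, Assouad's lemma shows that the signs of the coefficients of $\hat f$ are wrong in $\gtrsim N$ places on average. Each wrong sign contributes at least $\omega^2/N$ to $\|\hat f-f_\theta\|^2$. ∎

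Theorems 2 and 3 together prove (1). They also show that independent uniform variables are least favorable, up to a constant. For bounded $C/B$ and $p\le\tau$, Part 2 shows that the running time is optimal up to the factor $\log m$.

We do not know whether the $C^2/B^2$ passes are needed when $C/B$ is large. The lower bounds are proved for the squared loss only, and the upper bounds do not cover nonsmooth losses such as the hinge.
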